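\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}
\def\Tc{\mathcal{T}}
\def\1{\mathbf{1}}

\title{Selling an indivisible asset while gambling:\\ a short proof of the concave envelope formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-averse investor chooses when to sell an asset whose price is a scalar diffusion, and may meanwhile take fair gambles orthogonal to that price. Fabre, Royer and Touzi showed that, when an independent source of randomness is available, the value function in natural scale is the smallest majorant of the utility that is concave in each variable. We give a short proof of their theorem under the same assumptions. Both inequalities come from one observation: an orthogonal gamble remains fair when conditioned on the side through which the price leaves an interval. The proof needs no smoothing, no continuous-time dynamic programming principle and no viscosity solutions.
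\end{abstract}

\section{Introduction}

Henderson and Hobson \cite{hh} discovered that a risk-averse owner of an indivisible asset may gain from fair gambles, even when these provide no hedge for the asset. They solved the corresponding problem of stopping and control for a geometric Brownian price and a power utility. Correlated investments are treated by Evans, Henderson and Hobson \cite{ehh}.

Fabre, Royer and Touzi \cite[Theorem 3.2]{frt} identified the value function for a general utility and a price diffusion with bounded, locally Lipschitz rate of return and volatility. In natural scale, it is obtained by taking concave envelopes alternately in the two variables. For the upper bound, they mollify the limiting envelope and apply It\^o's formula with jumps. For the lower bound, they give one proof for each of two sources of randomness. With a second Brownian motion, they invoke a weak dynamic programming principle, derive a viscosity supersolution property, and deduce concavity from it. With a sequence of uniform variables, they construct strategies that follow the successive envelopes.

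Our purpose is to prove this theorem by simpler means. When the price leaves an interval it has two possible values, and every function on two points is affine. Zero covariation therefore implies that a gamble is still fair given the exit point (Lemma \ref{lem:two}). The upper bound follows by sampling the price on a grid and using Jensen's inequality twice per step. For the lower bound, we settle a two-point gamble by the time the price leaves an interval. The state then lands on a corner of a rectangle, and the same observation shows that its two coordinates are independent. Finite sequences of such moves give the result, for both sources of randomness and whether or not the value is finite. From stochastic calculus we need only the scale function, optional sampling, integration by parts, the It\^o isometry and the stochastic exponential.

Several ingredients are borrowed. The localization, the idea of shifting away from zero wealth, and the use of two-point gambles at exit times come from \cite{frt}. The link between partial concavity and martingales whose coordinates move one at a time goes back to Burkholder \cite{b} and to Aumann and Hart \cite{ah}. Proving concavity by splicing finite martingales is part of Burkholder's method; see also \cite[Section 2]{sz}. Sampling at grid exit times is the classical embedding of a random walk, see Knight \cite{k}, and forcing a stochastic integral to reach a target by an exploding integrand is a device of Dudley \cite{d}.

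Section \ref{sect:problem} describes the model, Section \ref{sect:main} states the theorem, and Section \ref{sect:proof} proves it. We do not address the separate result of \cite{frt} on attainment of the supremum under an additional assumption.

\section{Problem formulation}\label{sect:problem}

We work on a space $(\Omega,\Fc,\F,\P)$ satisfying the usual conditions and carrying an $\F$-Brownian motion $B$. The asset price solves
$$
dY_t=Y_t\big[\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t\big],\qquad Y_0=y>0,
$$
with $\mu$ and $\sigma>0$ bounded and locally Lipschitz on $(0,\infty)$. It remains in $(0,\infty)$, since $\log Y$ has bounded coefficients. The utility $U:[0,\infty)\to[-\infty,\infty)$ is concave, nondecreasing, and finite on $(0,\infty)$. It need not be continuous at $0$.

Write $\Tc$ for the set of finite stopping times, and $\Mc^\perp(x)$ for the set of c\`adl\`ag martingales $X$ with $X_0=x$ and $[X,B]=0$. A pair $(X,\tau)\in\Mc^\perp(x)\times\Tc$ belongs to the set $\Sc(x,y)$ of admissible strategies if $(X+Y)_{\cdot\wedge\tau}\ge0$ and the family $\{U((X+Y)_{\tau\wedge\theta})^-:\theta\in\Tc\}$ is uniformly integrable. On $D:=\{(x,y):y>0,\ x+y\ge0\}$, define
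$$
V(x,y):=\sup_{(X,\tau)\in\Sc(x,y)}\E\big[U(X_\tau+Y_\tau)\big],
$$
with $\sup\emptyset=-\infty$. The no-trade value $m(x,y)$ is the same supremum restricted to $X\equiv x$.

\section{Main results}\label{sect:main}

Let $S$ be a scale function of $Y$, that is, a solution of $y\mu S'+\frac12y^2\sigma^2S''=0$ with $S'>0$. Its range is an open interval $I$, and we put $R:=S^{-1}$. The process $Z:=S(Y)$ satisfies $dZ_t=\tilde\sigma(Z_t)\,dB_t$ for a continuous function $\tilde\sigma>0$ on $I$. In these coordinates, the domain and its interior are
$$
\bar D:=\{(x,z)\in\R\times I:x+R(z)\ge0\},\qquad
G:=\{(x,z)\in\bar D:x+R(z)>0\}.
$$
We set $\bar U(x,z):=U(x+R(z))$, $\bar V(x,z):=V(x,R(z))$ and $\bar m(x,z):=m(x,R(z))$.

An extended real function is concave if its hypograph is convex. A function of $(x,z)$ is \emph{partially concave} if it is concave in each variable separately. Taking concave envelopes along the sections of $\bar D$, let
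$$
\bar U^0:=\bar U,\qquad
\bar U^{2n+1}:=(\bar U^{2n})^{{\rm conc}_z},\qquad
\bar U^{2n+2}:=(\bar U^{2n+1})^{{\rm conc}_x}.
$$
The increasing limit $\bar U^\infty$ is the smallest partially concave majorant of $\bar U$. Indeed, increasing limits preserve concavity, and any such majorant dominates every $\bar U^n$ by induction.

The no-trade problem has the classical solution below; see Dayanik and Karatzas \cite{dk} and \cite[Proposition 3.1]{frt}. It will be proved along the way.

\begin{Proposition}\label{prop:m}
$\bar m=\bar U^1$ on $\bar D$.
\end{Proposition}

\begin{Theorem}[Fabre, Royer and Touzi]\label{thm}
Suppose that one of the following holds:
\begin{itemize}
\item[\rm(H1)] some $\F$-Brownian motion $W$ is independent of $B$;
\item[\rm(H2)] the filtration may be enlarged by independent uniform variables $(\xi_n)_{n\ge0}$.
\end{itemize}
Then $V(x,y)=\bar U^\infty(x,S(y))$ on $D$, and $V=m$ if and only if $\bar U^\infty=\bar U^1$. On $G$, the function $\bar U^\infty$ is continuous if it is locally bounded, and is identically $+\infty$ otherwise.
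\end{Theorem}

\begin{Remark}
We understand (H2) as it is used in \cite[Section 5.1]{frt}. The $\xi_n$ are uniform on $[0,1]$ and independent of $\Fc_\infty$, and a strategy may reveal finitely many of them at stopping times. Revealing $\xi_n$ at $\theta$ means adding the process $\xi_n\1_{\{t\ge\theta\}}$ to the filtration; by independence, existing martingales remain martingales. Our upper bound holds in every filtration in which $B$ is a Brownian motion, so allowing more enlargements of this kind would not change $V$.
\end{Remark}

\section{Characterizing the value function}\label{sect:proof}

We shall repeatedly use an elementary fact:
\begin{itemize}
\item[(C)] a concave function from an open interval to $(-\infty,+\infty]$ is either finite and continuous, or identically $+\infty$.
\end{itemize}
It already yields the last assertion of the theorem. The continuity argument is W.~H.~Young's, see \cite{cm}.

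\begin{Lemma}\label{lem:reg}
On $G$, the function $f:=\bar U^\infty$ is either finite and continuous, or identically $+\infty$.
\end{Lemma}

\begin{proof}
The line $\{0\}\times I$ lies in $G$ and meets every horizontal section of $G$. By (C), one infinite value therefore spreads to all of $G$. If $f$ is finite, it is continuous in each variable. It is also nondecreasing in $x$, being concave and bounded below as $x\to+\infty$. For small $\varepsilon>0$ and $(x',z')$ close to $(x,z)$, we thus have
$$
f(x-\varepsilon,z')\le f(x',z')\le f(x+\varepsilon,z').
$$
Let $(x',z')\to(x,z)$ and then $\varepsilon\to0$.
\end{proof}

Both bounds rely on the next lemma. Consider $l<c<r$ in $I$, and
\begin{equation}\label{setting}
\rho\in\Tc,\qquad A\in\Fc_\rho\ \text{ with }Z_\rho=c\text{ on }A,\qquad
\theta:=\inf\{t\ge\rho:Z_t\notin(l,r)\}.
\end{equation}
The time $\theta$ is finite because $\tilde\sigma$ is bounded away from zero on $[l,r]$.

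\begin{Lemma}\label{lem:two}
In the setting \eqref{setting}, let $X\in\Mc^\perp(x)$ be uniformly integrable. Then
$$
\E[Z_\theta\,|\,\Fc_\rho]=c
\quad\text{and}\quad
\E[X_\theta\,|\,\Fc_\rho,Z_\theta]=X_\rho
\qquad\text{on }A.
$$
\end{Lemma}

\begin{proof}
The process $N_t:=\1_A(Z_{t\wedge\theta}-Z_{t\wedge\rho})$ is a bounded stochastic integral with respect to $B$. Hence it is a martingale, which gives the first identity, and $[X,N]=0$. The product $XN$ is then a local martingale of class (D), and so a uniformly integrable martingale. Since $N_\rho=0$, optional sampling gives
$$
\E[X_\theta-X_\rho\,|\,\Fc_\rho]=\E[(X_\theta-X_\rho)N_\theta\,|\,\Fc_\rho]=0.
$$
On $A$ we have $Z_\theta\in\{l,r\}$, so $\1_{\{Z_\theta=l\}}$ and $\1_{\{Z_\theta=r\}}$ are affine functions of $N_\theta$. The second identity follows.
\end{proof}

\subsection{Upper bound}

\begin{Proposition}\label{prop:upper}
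$\bar V\le\bar U^\infty$ and $\bar m\le\bar U^1$ on $\bar D$.
\end{Proposition}

\begin{proof}
Fix $(X,\tau)\in\Sc(x,y)$ and put $z:=S(y)$. In the first two steps, $x+y>0$.

\smallskip\noindent\textit{Step 1: localization.}
The times $\tau_n:=\tau\wedge n\wedge\inf\{t:Y_t\notin(1/n,n)\}$ are a.s.\ equal to $\tau$ for large $n$. By Fatou's lemma and the uniform integrability of the negative parts, it suffices to bound the expected utility at $\tau_n$. We may thus assume that $\tau$ is bounded and that $Z_{\cdot\wedge\tau}$ stays in a compact interval $K\subset I$. We also replace $X$ by $X_{\cdot\wedge\tau}$, which is uniformly integrable. If $X\equiv x$, Jensen's inequality now gives $\E[\bar U(x,Z_\tau)]\le\bar U^1(x,z)$, which is the bound on $\bar m$.

\smallskip\noindent\textit{Step 2: sampling on a grid.}
By Lemma \ref{lem:reg}, we may assume that $f:=\bar U^\infty$ is finite on $G$. Take $h>0$ with $K+[-h,4h]\subset I$, and let $\delta:=\min_{u\in K}(R(u+h)-R(u))>0$. Define $\rho_0:=0$ and
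$$
\rho_{k+1}:=
\begin{cases}
\inf\{t\ge\rho_k:|Z_t-Z_{\rho_k}|=h\}&\text{if }\rho_k<\tau,\\
\rho_k&\text{otherwise.}
\end{cases}
$$
Put $x_k:=X_{\rho_k}$ and $z_k:=Z_{\rho_k}+3h$. Each $z_k$ takes finitely many values. Between consecutive sampling times $Z$ stays in an interval of length $2h$, so $z_j\ge Z_{\rho_k\wedge\tau}+h$ for $j\in\{k,k+1\}$. Consequently,
\begin{equation}\label{wealth}
x_k+R(z_j)\ \ge\ (X+Y)_{\rho_k\wedge\tau}+\delta\ \ge\ \delta,\qquad j\in\{k,k+1\}.
\end{equation}
These points $(x_k,z_j)$ therefore lie in $G$, and $f(x_k,z_j)\ge U(\delta)>-\infty$.

Lemma \ref{lem:two}, applied on each event $\{\rho_k<\tau,\ Z_{\rho_k}=c\}$, gives
$$
\E[x_{k+1}\,|\,\Fc_{\rho_k},z_{k+1}]=x_k,\qquad \E[z_{k+1}\,|\,\Fc_{\rho_k}]=z_k.
$$
Both identities are trivial on $\{\rho_k\ge\tau\}$. By Jensen's inequality, first in $x$ and then in $z$,
$$
\E[f(x_{k+1},z_{k+1})]\le\E[f(x_k,z_{k+1})]\le\E[f(x_k,z_k)].
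$$
Since $Z$ is continuous, a.s.\ $\rho_k\ge\tau$ for large $k$, and then $f(x_k,z_k)\ge U(X_\tau+Y_\tau)$ by \eqref{wealth}. Fatou's lemma yields
$$
\E[U(X_\tau+Y_\tau)]\le\liminf_{k\to\infty}\E[f(x_k,z_k)]\le f(x,z+3h),
$$
and we let $h\to0$.

\smallskip\noindent\textit{Step 3: zero initial wealth.}
Let $x+y=0$. Choose $\varepsilon\in(0,y)$ with $2\varepsilon|\mu|<\sigma$ on $[y-\varepsilon,y+\varepsilon]$, and set $\eta:=\tau\wedge1\wedge\inf\{t:|B_t|\vee|Y_t-y|\ge\varepsilon\}$. As $[X,B]=0$, integration by parts gives
$$
0\le\E\big[(X_\eta+Y_\eta)(\varepsilon-B_\eta)\big]
=\E\int_0^\eta Y_t\big[(\varepsilon-B_t)\mu(Y_t)-\sigma(Y_t)\big]\,dt.
$$
The integrand is strictly negative. Hence $\eta=0$, so $\tau=0$, and the expected utility is $\bar U(x,z)$.
\end{proof}

\subsection{Lower bound}

The hypotheses (H1) and (H2) enter only through the following lemma, which settles a two-point gamble by the time the price leaves an interval.

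\begin{Lemma}\label{lem:gamble}
Assume {\rm(H1)} or {\rm(H2)}. In the setting \eqref{setting}, let $\alpha<0<\beta$. There is an $[\alpha,\beta]$-valued $M\in\Mc^\perp(0)$ which vanishes on $[0,\rho]$ and off $A$, is constant after $\theta$, and satisfies $M_\theta\in\{\alpha,\beta\}$ on $A$.
\end{Lemma}

\begin{proof}
Under (H2), reveal an unused $\xi_n$ at $\theta$ and put $M_t:=\1_A\1_{\{t\ge\theta\}}\,g(\xi_n)$, where $g(\xi_n)$ takes values in $\{\alpha,\beta\}$ and has mean zero. This is a martingale of finite variation, so $[M,B]=0$.

Under (H1), let
$$
\phi_t:=\frac{1}{{\rm dist}(Z_t,\{l,r\})}\quad\text{on }A\cap\{\rho<t<\theta\},\qquad \phi_t:=0\quad\text{elsewhere}.
$$
The integral $\int_0^t\phi\,dW$ is defined for $t<\theta$. Let $\kappa$ be the first time it hits $\{\alpha,\beta\}$, with $\kappa:=\theta$ if it does not do so before $\theta$. By localization, the It\^o isometry and monotone convergence, $\E\int_0^\kappa\phi_t^2\,dt\le(\beta-\alpha)^2$. Thus $M:=\int_0^{\cdot\wedge\kappa}\phi\,dW$ is an $[\alpha,\beta]$-valued element of $\Mc^\perp(0)$.

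It remains to check that $\kappa<\theta$ on $A$. For $e\in\{l,r\}$, the integral
$$
L_t:=\int_0^t\1_A\1_{\{\rho<s<\kappa\}}\frac{\tilde\sigma(Z_s)}{Z_s-e}\,dB_s
$$
is a square-integrable martingale, because its integrand is bounded by a multiple of $\phi\1_{[0,\kappa]}$. On $A$ we have $d(Z-e)=(Z-e)\,dL$ during $[\rho,\kappa]$, so
$$
Z_\kappa-e=(c-e)\exp\big(L_\kappa-\tfrac12[L,L]_\kappa\big)\ne0.
$$
Hence $Z_\kappa\notin\{l,r\}$, and $\kappa<\theta$.
\end{proof}

A \emph{move} from $(x,z)\in G$ is a rectangle $[a,b]\times[l,r]\subset G$ with $l<z<r$ and either $a<x<b$ or $a=x=b$. In the second case the move is called \emph{vertical}. A move leads to a random corner of the rectangle, whose coordinates are independent with means $x$ and $z$.

A \emph{plan} from $(x,z)$ is a finite tree defined recursively. Either one sells, with payoff $\bar U(x,z)$, or one makes a move and follows a chosen plan from each corner, with payoff the expectation of the payoffs of those plans. Let $v(x,z)$ be the supremum of the payoffs of all plans from $(x,z)$, and $w(x,z)$ the supremum over plans with only vertical moves. Clearly $\bar U\le w\le v$ on $G$.

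\begin{Proposition}\label{prop:lower}
On $\bar D$ we have $\bar m\ge\bar U^1$ and, under {\rm(H1)} or {\rm(H2)}, $\bar V\ge\bar U^\infty$.
\end{Proposition}

\begin{proof}
\textit{Step 1: plans can be carried out.}
Start at the root of a plan from $(x,z)$ at time $0$. Suppose that a node with position $(x',z')$ is reached at time $\rho$ on an event $A\in\Fc_\rho$. If it is a leaf, set $\tau:=\rho$ on $A$. If it prescribes the move $[a,b]\times[l,r]$, let $\theta$ be as in \eqref{setting}, and take $M$ from Lemma \ref{lem:gamble} with $\alpha=a-x'$ and $\beta=b-x'$. For a vertical move, take $M:=0$.

On $A$, the pair $(x'+M,Z)$ stays in the rectangle during $[\rho,\theta]$ and is at a corner at time $\theta$. By Lemma \ref{lem:two}, given $\Fc_\rho$, the second coordinate of this corner has mean $z'$, and the first has mean $x'$ given either value of the second. A law on two points is determined by its mean, so the corner has the law prescribed by the move. We continue from that corner at time $\theta$.

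Let $X$ be $x$ plus the sum of the finitely many martingales $M$ so constructed. Up to $\tau$, the pair $(X,Z)$ stays in a compact subset of $G$, so $(X,\tau)$ is admissible. Its expected utility is the payoff of the plan. Hence $v\le\bar V$ on $G$. Vertical plans do not use Lemma \ref{lem:gamble} and have $X\equiv x$, so $w\le\bar m$ on $G$ without (H1) or (H2).

\smallskip\noindent\textit{Step 2: concavity.}
The plans that follow a move can be chosen separately at each corner. Therefore $v(x,z)$ is at least the expected value of $v$ after any move from $(x,z)$, and the same holds for $w$ and vertical moves. Vertical moves show that $v$ and $w$ are concave in $z$.

Now let $a<x<b$ with $(a,z)\in G$, and write $x=\lambda a+(1-\lambda)b$. For small $h>0$, the move $[a,b]\times[z-h,z+h]$ gives
$$
v(x,z)\ge\lambda\,\frac{v(a,z-h)+v(a,z+h)}2+(1-\lambda)\,\frac{v(b,z-h)+v(b,z+h)}2.
$$
Letting $h\to0$ and applying (C) to $v(a,\cdot)$ and $v(b,\cdot)$, we see that $v$ is concave in $x$.

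\smallskip\noindent\textit{Step 3: comparison with the envelopes.}
Extend $v$ and $w$ by $U(0)$ on $\bar D\setminus G$. Then $\bar U\le v\le\bar V$ and $\bar U\le w\le\bar m$ on all of $\bar D$. Each added point is the left endpoint of both its sections, and $v,w\ge U(0)$ on $G$, so the concavity properties of Step 2 persist. By minimality of the envelopes, $\bar U^\infty\le v\le\bar V$ and $\bar U^1\le w\le\bar m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:m} and Theorem \ref{thm}]
Propositions \ref{prop:upper} and \ref{prop:lower} give $\bar m=\bar U^1$ and, under (H1) or (H2), $\bar V=\bar U^\infty$. The criterion for $V=m$ follows. The remaining assertion is contained in Lemma \ref{lem:reg}.
\end{proof}

\end{document}
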